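# Which scenarios does a robust risk measure need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Risk management; Conditional Value-at-Risk; Extreme points; Scenario reduction

**Abstract.** A robust risk measure is the largest value of a nominal risk measure as the probability measure ranges over a scenario set. We ask which of the scenarios matter. Our scenario sets are compact in total variation and dominated by an atomless measure. Our nominal risks are law invariant, monotone, translation invariant, and continuous in the probabilities of finitely many outcomes. We show that each of them has a *mixing rank* $m\in\{0,1,\dots,\infty\}$ with the following property. The robust risk measure of a convex scenario set $S$ arises from no other nominal risk, and it arises from a scenario set $T$ exactly when $T$ lies between the $m$-skeleton of $S$ and $S$. The rank is 0 for the entropic risk and 1 for Conditional Value-at-Risk (CVaR). For an absolutely continuous distortion, it counts the interior points where the distortion is not locally convex. For these risks, we also decide when two non-convex scenario sets are equivalent. Finally, we find the exact order of the number of scenarios needed to approximate Robust CVaR over polyhedral and ellipsoidal sets of mixtures.

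## 1. Introduction

The risk of a financial position depends on a probability model, and this model is seldom known. A common remedy is to compute the risk $\rho_P$ under every measure $P$ in a scenario set $S$, and to report $\rho^S=\sup_{P\in S}\rho_P$. Fertis et al. (2012) call $\rho^S$ a robust risk measure and show that it inherits convexity and coherence. Their main example, which extends one of Zhu and Fukushima (2009), is the Robust CVaR over a two-stage set

$$S=\Big\{\sum_{k=1}^r\xi_kP_k:\ \xi\in\Xi\Big\},\qquad \Xi=\{\xi\in\Delta_r:\|\xi-\xi_0\|\le\phi\},\tag{1.1}$$

where $\Delta_r$ is the unit simplex, $\xi_0\in\Delta_r$ and $\phi>0$. They treat entropy-based risks over the same sets. Banking regulation uses instead the maximum of CVaR over a finite list of scenarios (Wang and Ziegel, 2021).

These constructions go from the scenario set to the risk measure. In this paper, we go in the opposite direction. Can the scenario set and the nominal risk be recovered from $\rho^S$? Which scenarios can be deleted, or added, without changing the risk of any position?

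For convex scenario sets, under the assumptions of Section 2, the answer depends on the nominal risk through a single number. Suppose that $S$ is a polytope. The robust entropic risk needs exactly its vertices. Robust CVaR needs exactly its edges, at every confidence level in $(0,1)$. An average of CVaRs at two such levels needs its two-dimensional faces. Theorem 2.1 shows that nothing else can happen: every nominal risk, convex or not, needs precisely the faces up to some dimension, and this dimension is the same for all $S$.

Some special cases are known. For the expectation, the robust risk measure determines exactly the closed convex hull of the scenario set (see Gilboa and Schmeidler, 1989), and Milman's theorem identifies the extreme points as the indispensable scenarios. The entropic criterion is also unchanged by convexification (Cerreia-Vioglio et al., 2020). For a single scenario, Liebrich (2024) proves uniqueness of the reference measure for wide classes of functionals, and Liebrich and Wang (2025) show how to recover it. Liebrich relies on Lyapunov's convexity theorem, as we do. CVaR is concave in the distribution (see Acciaio and Svindland, 2013), so vertices need not suffice for it. That edges suffice follows from a classical argument on extreme points of sections (Dubins, 1962). Moresco et al. (2026) study the largest uncertainty set producing a given robust risk measure, but their sets consist of random variables and vary with the position. We know of no earlier result showing that faces of positive dimension are necessary in their entirety, or classifying the equivalent scenario sets of a general nominal risk.

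The remaining sections are as follows.

- In Section 2, we define the mixing rank and find all representations of the robust risk measure of a convex scenario set. Under an additional hypothesis on the nominal risk, we also treat non-convex sets.
- In Section 3, we compute the rank of distortion risks and apply the results to Robust CVaR.
- In Section 4, we treat the entropic risk and the other optimized certainty equivalents. We also show that the additional hypothesis cannot be dropped.
- In Section 5, we count the scenarios needed for a given accuracy.

## 2. Robust risk measures and their scenario sets

Standard facts used in the proofs are collected in the appendix.

### 2.1. Definitions

We fix an atomless probability space $(\Omega,\mathcal F,\mathbb P)$. Let $\mathcal P$ be the set of probability measures $P\ll\mathbb P$, identified with their densities in $L^1$. Throughout, a **scenario set** is a non-empty subset of $\mathcal P$ that is compact in the $L^1$ norm. Every set (1.1) with $P_k\in\mathcal P$ is a convex scenario set. Positions are elements of $L^\infty$.

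Let $\mathcal D$ be the set of compactly supported distributions on $\mathbb R$. For a finite set $A\subset\mathbb R$, let $\mathcal D(A)$ be the simplex of distributions on $A$.

**Definition 2.1.** A *nominal risk* is a mapping $R:\mathcal D\to\mathbb R$ with $R(\delta_0)=0$ and the following properties.

- **Monotonicity:** $R$ is non-decreasing for first-order stochastic dominance.
- **Translation invariance:** shifting a distribution by $c$ adds $c$ to $R$.
- **Continuity:** $R$ is continuous on every $\mathcal D(A)$.

We write $\rho_P(X)$ for the value of $R$ at the law of the loss $-X$ under $P$, and $\rho^T=\sup_{P\in T}\rho_P$ for $T\subseteq\mathcal P$.

Convexity is not required, but Value-at-Risk and the essential supremum are excluded by continuity. Each $\rho_P$ is 1-Lipschitz on $L^\infty$. Hence inequalities between robust risk measures need only be checked on simple positions, and $P\mapsto\rho_P(X)$ is continuous for every $X$.

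**Definition 2.2.** A *peak* of $R$ is a non-empty compact convex subset $D$ of some $\mathcal D(A)$ such that no maximizer of $R$ over $D$ lies on the relative boundary of $D$. Singletons are peaks. The *mixing rank* of $R$ is the supremum of the dimensions of its peaks.

**Definition 2.3.** For a point $P$ of a convex set $S$, consider the linear space
$$V_S(P)=\{v:\ P\pm tv\in S\text{ for some }t>0\}.$$
The *$m$-skeleton* of $S$ is $\operatorname{sk}_m(S)=\{P\in S:\dim V_S(P)\le m\}$, and $\operatorname{sk}_\infty(S)=S$.

Thus $\operatorname{sk}_m(S)$ is the union of the faces of dimension at most $m$. Its elements are the $m$-extreme points of Asplund (1963).

**Definition 2.4.** A *flat of order $j$* through $P\in\mathcal P$ is a set
$$L=\{Q\in\mathcal P:\ E_Q[Y_i]=E_P[Y_i],\ i=1,\dots,j\},\qquad Y_i\in L^\infty .$$
For a scenario set $T$, let $H_j(T)$ be the set of $P\in\mathcal P$ such that $P\in\operatorname{cl}\operatorname{conv}(T\cap L)$ for every flat $L$ of order $j$ through $P$. Let $H_\infty(T)=\bigcap_jH_j(T)$.

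These hulls are related to the semiconvex sets of Zelinskii et al. (2016). They decrease with $j$, starting from $H_0(T)=\operatorname{cl}\operatorname{conv}T$. Moreover, $H_\infty(T)=T$. Indeed, if $P\notin T$, finitely many open sets $\{Q:E_Q[Y]\ne E_P[Y]\}$ cover $T$, so some flat through $P$ misses $T$.

By the Hahn–Banach theorem and compactness, $P\notin H_j(T)$ if and only if there are $Y_0$ and $Y=(Y_1,\dots,Y_j)$, bounded and with mean zero under $P$, such that

$$\text{no }Q\in T\text{ satisfies }E_Q[Y]=0\text{ and }E_Q[Y_0]\ge0.\tag{2.1}$$

### 2.2. Convex scenario sets

In this subsection, $R$ is a nominal risk of rank $m$. We first show that the skeleton suffices.

**Proposition 2.1.** *If $S$ is a convex scenario set, then $\rho^S=\rho^{\operatorname{sk}_m(S)}$.*

**Proof.** We may assume that $m<\infty$ and that $-X$ takes values in a finite set $A$. Let $\pi$ be the linear map sending a measure to its image under $-X$, and put $C=\pi(S)\subseteq\mathcal D(A)$.

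Among the maximizers of $R$ over $C$, choose $F$ whose smallest face in $C$ has least dimension. The relative boundary of this face consists of faces of lower dimension, so it contains no maximizer. The face is therefore a peak, and $\dim V_C(F)\le m$.

Let $P$ be an extreme point of the compact convex set $S\cap\pi^{-1}(F)$. The map $\pi$ sends $V_S(P)$ into $V_C(F)$, and it is injective there because $P$ is extreme. Hence $P\in\operatorname{sk}_m(S)$, and $\rho_P(X)=\rho^S(X)$. $\square$

For the converse, we must turn a single peak, whose shape is unknown, into positions that single out any prescribed point of any skeleton. The next lemma adds one dimension to the peak and touches a superlevel set with a paraboloid. Quadratic test functions are a standard device for maximum principles (see Harvey and Lawson, 2009).

**Lemma 2.1.** *Suppose that $R$ has a peak of dimension $d$. Then there are a finite set $A$, a convex neighborhood $U$ of the origin in $\mathbb R^d\times\mathbb R$, an affine map $G:U\to\mathcal D(A)$ and $\kappa>0$ such that, on $U$,*
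$$R(G(x,y))\ge R(G(0,0))\ \Longrightarrow\ y\ge\kappa|x|^2.\tag{2.2}$$

**Proof.** Let $D\subseteq\mathcal D(A_0)$ be the peak. Take $a<\min A_0$, put $A=A_0\cup\{a\}$, and form the $(d+1)$-dimensional pyramid
$$C=\{(1-s)F+s\delta_a:\ F\in D,\ 0\le s\le1\}.$$
Choose $c<\max_DR$ larger than $a$ and than all values of $R$ on the relative boundary of $D$. The set $K=C\cap\{R\ge c\}$ is compact, and by continuity it contains points with $s>0$. Monotonicity gives $R((1-s)F+s\delta_a)\le R(F)$, and $R(\delta_a)=a$. So every point of $K$ with $s>0$ has $s<1$ and $F$ in the relative interior of $D$. Such a point lies in the relative interior of $C$.

The mass $s$ at $a$ is an affine function. Complete it to affine coordinates $(u,s)\in\mathbb R^d\times\mathbb R$ on the affine hull of $C$. Let $(u^*,s^*)$ maximize $s+\kappa|u|^2$ over $K$. For small $\kappa>0$ we have $s^*>0$, so this point is relatively interior to $C$. Introduce the affine coordinates
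$$x=u-u^*,\qquad y=s^*-s-2\kappa\langle u^*,x\rangle,$$
and let $G(x,y)$ be the corresponding point of $C$, for $(x,y)$ near the origin. If $R(G(x,y))\ge R(G(0,0))$, then $G(x,y)\in K$. Hence $s+\kappa|u|^2\le s^*+\kappa|u^*|^2$, which is the inequality $y\ge\kappa|x|^2$. $\square$

**Proposition 2.2.** *Let $T$ be a scenario set and $P\in\mathcal P$. If $\rho_P\le\rho^T$, then $P\in H_m(T)$.*

**Proof.** Suppose that $P\notin H_m(T)$. Whether $m$ is finite or not, there is a peak whose dimension $d$ satisfies $P\notin H_d(T)$. Take $Y_0$ and $Y$ as in (2.1) with $j=d$, and $G$ as in Lemma 2.1. For small $\varepsilon>0$, the random distribution
$$\Phi=G(\varepsilon Y,\varepsilon^3Y_0)$$
takes values in $\mathcal D(A)$. Since $G$ is affine, $E_Q[\Phi]=G(\varepsilon E_Q[Y],\varepsilon^3E_Q[Y_0])$ and $E_P[\Phi]=G(0,0)$. By (2.2),
$$R(E_Q[\Phi])\ge R(E_P[\Phi])\ \Longrightarrow\ \varepsilon E_Q[Y_0]\ge\kappa\,|E_Q[Y]|^2.$$

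If the last inequality held for some $Q_n\in T$ and $\varepsilon_n\to0$, a limit point of $(Q_n)$ would contradict (2.1). So we can fix $\varepsilon$ such that $R(E_Q[\Phi])<R(E_P[\Phi])$ for all $Q\in T$. By compactness, the gap is bounded away from zero.

Proposition A.1 provides a position $X$ such that the law of $-X$ under $Q$ is as close to $E_Q[\Phi]$ as we wish, uniformly in $Q\in T\cup\{P\}$. Since $R$ is uniformly continuous on $\mathcal D(A)$, we can achieve $\rho^T(X)<\rho_P(X)$. $\square$

We can now list all representations of $\rho^S$.

**Theorem 2.1.** *Let $R$ be a nominal risk of rank $m$, and let $S$ be a convex scenario set. A nominal risk $R'$ and a scenario set $T$ produce the robust risk measure $\rho^S$ if and only if*
$$R'=R\qquad\text{and}\qquad\operatorname{sk}_m(S)\subseteq T\subseteq S.$$

**Proof.** Sufficiency follows from Proposition 2.1. Suppose now that the two robust risk measures agree.

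Fix $F\in\mathcal D(A)$. Proposition A.1, applied to the constant $\Phi=F$, gives positions whose loss distributions converge to $F$ uniformly over $S\cup T$. Their robust risks converge both to $R(F)$ and to $R'(F)$. So $R=R'$ on finitely supported distributions, and then on $\mathcal D$ by the Lipschitz property.

Proposition 2.2 now gives $T\subseteq H_m(S)\subseteq H_0(S)=S$, and also $S\subseteq H_m(T)$. If $m=\infty$, we are done.

Otherwise, let $P\in\operatorname{sk}_m(S)$. Choose $Y_1,\dots,Y_m\in L^\infty$ such that $v\mapsto(\int Y_i\,dv)_{i\le m}$ is injective on $V_S(P)$, and let $L$ be the corresponding flat through $P$. If $P\pm v\in S\cap L$, then $v\in V_S(P)$ and all $\int Y_i\,dv$ vanish, so $v=0$. Thus $P$ is an extreme point of $S\cap L$. Since $P\in H_m(T)$, it belongs to $\operatorname{cl}\operatorname{conv}(T\cap L)\subseteq S\cap L$, and it is extreme in this smaller set too. Milman's theorem yields $P\in T$. $\square$

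The theorem gives a second description of the rank. It is at most $j$ exactly when, for every finite family of distributions, some mixture of at most $j+1$ of them is a worst mixture. To see this, take for $S$ a simplex with mutually singular vertices, under which the loss can be given any prescribed distributions, and take $T=\operatorname{sk}_j(S)$.

### 2.3. Non-convex scenario sets

Adding $P$ to $T$ leaves $\rho^T$ unchanged exactly when $\rho_P\le\rho^T$. If the rank is infinite, Proposition 2.2 shows that this forces $P\in T$, so $\rho^T$ determines $T$. For finite rank we use the following property.

**Definition 2.5.** A nominal risk $R$ is *$j$-layered* if, for every finite $A$ and every $F\in\mathcal D(A)$, there are $f_1,\dots,f_j:A\to\mathbb R$ such that $R$ is quasi-convex on
$$\Big\{F'\in\mathcal D(A):\int f_i\,dF'=\int f_i\,dF,\ i=1,\dots,j\Big\}.$$

A $j$-layered risk has rank at most $j$. Indeed, let $F$ be a maximizer in a peak of dimension greater than $j$. The $j$ equations hold along some chord of the peak through $F$. By quasi-convexity, an endpoint of this chord is also a maximizer, which is impossible. In particular, rank 0 is equivalent to quasi-convexity on every $\mathcal D(A)$, since a failure of quasi-convexity gives a peak of dimension 1.

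**Theorem 2.2.** *Suppose that $R$ has finite rank $m$ and is $m$-layered. For a scenario set $T$ and $P\in\mathcal P$, the following are equivalent.*

*(a) $\rho_P\le\rho^T$.*

*(b) $P\in H_m(T)$.*

*(c) For any $Z_0,\dots,Z_m\in L^\infty$, there is a single $Q\in T$ with $E_Q[Z_i]\ge E_P[Z_i]$ for all $i$.*

**Proof.** Proposition 2.2 gives (a)⇒(b).

(b)⇒(a). Let $X$ be simple, and let $F$ be the law of $-X$ under $P$. Take the $f_i$ of Definition 2.5, and let $L$ be the flat through $P$ defined by $Y_i=f_i(-X)$. The function $Q\mapsto\rho_Q(X)$ is continuous and quasi-convex on $L$. It is at most $\rho^T(X)$ on $T\cap L$, hence on $\operatorname{cl}\operatorname{conv}(T\cap L)$, which contains $P$.

(b)⇒(c). Let $L$ be the flat defined by $Y_i=Z_i-Z_0$. By (b) and compactness, some $Q\in T\cap L$ has $E_Q[Z_0]\ge E_P[Z_0]$. On $L$, the difference $E_Q[Z_i]-E_P[Z_i]$ does not depend on $i$.

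(c)⇒(b). Suppose that (2.1) holds with $j=m$. Apply (c) to
$$Z_0=\varepsilon Y_0-\sum_{i=1}^mY_i,\qquad Z_i=\varepsilon Y_0+Y_i\quad(1\le i\le m)$$
to obtain $Q_\varepsilon\in T$. Summing the inequalities gives $E_{Q_\varepsilon}[Y_0]\ge0$. A limit point $Q$ as $\varepsilon\downarrow0$ satisfies $E_Q[Y_i]\ge0$ for all $i\ge0$, and $\sum_{i\ge1}E_Q[Y_i]\le0$. This contradicts (2.1). $\square$

## 3. Robust Conditional Value-at-Risk

In this section, we compute the rank of distortion risks and then specialize to CVaR.

### 3.1. The rank of a distortion risk

Let $g:[0,1]\to[0,1]$ be non-decreasing and absolutely continuous, with $g(0)=0$ and $g(1)=1$. It defines the nominal risk
$$R_g(F)=\int_{\mathbb R}\Big(g\big(F((x,\infty))\big)-1_{\{x<0\}}\Big)\,dx.$$
Let $B(g)$ be the set of $u\in(0,1)$ such that $g$ is not convex on any interval around $u$.

We will use the following test distributions. Fix disjoint intervals $I_0,\dots,I_d\subset(0,1)$ and $\lambda_0,\dots,\lambda_d>0$. For $p\in\prod_iI_i$, let $F_p$ be the law of $\sum_i\lambda_i1_{\{U\le p_i\}}$, where $U$ is uniform on $(0,1)$. The order of the $p_i$ is fixed, so $p\mapsto F_p$ is an injective affine map into a single $\mathcal D(A)$, and
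$$R_g(F_p)=\sum_{i=0}^d\lambda_i\,g(p_i).\tag{3.1}$$

**Theorem 3.1.** *The rank of $R_g$ is the number $m$ of points of $B(g)$. If $m$ is finite, then $R_g$ is $m$-layered.*

**Proof.** Suppose first that $B(g)$ is finite. Then $g$ is convex on each closed interval between consecutive points of $B(g)\cup\{0,1\}$. Fix $F\in\mathcal D(A)$. For each $u\in B(g)$, choose $t\in A$ and $\theta\in[0,1]$ such that $f_u=1_{(t,\infty)}+\theta1_{\{t\}}$ satisfies $\int f_u\,dF=u$.

If $\int f_u\,dF'=u$, then $F'((x,\infty))\ge u$ for $x<t$, and $F'((x,\infty))\le u$ for $x\ge t$. Therefore, as $F'$ ranges over the solutions of these $m$ equations, each number $F'((x,\infty))$ stays in one interval on which $g$ is convex. So $R_g$ is convex on the solution set. It is thus $m$-layered, and its rank is at most $m$.

For the lower bound, let $u_1,\dots,u_d$ be distinct points of $B(g)$. By absolute continuity, there is a further point $u_0\in(0,1)$ at which $g$ has a finite positive derivative. Choose disjoint compact intervals $I_0,\dots,I_d\subset(0,1)$ as follows. The interval $I_0$ is a neighborhood of $u_0$. For $i\ge1$, the interval $I_i$ lies near $u_i$, and $g$ rises somewhere on $I_i$ strictly above its chord $c_i$ over $I_i$.

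Each $g-c_i$ vanishes at the endpoints of $I_i$ and has a positive maximum. Hence
$$h(p_1,\dots,p_d)=\sum_{i=1}^d\big(g(p_i)-c_i(p_i)\big)$$
has a strictly larger maximum on the box $I_1\times\dots\times I_d$ than on its boundary.

In (3.1), take $\lambda_0=1$, $\lambda_1=\dots=\lambda_d=\eta$, and $p_0=u_0-\eta\sum_{i\ge1}c_i(p_i)/g'(u_0)$. As $\eta\downarrow0$, uniformly on the box,
$$R_g(F_p)=g(u_0)+\eta\,h(p_1,\dots,p_d)+o(\eta).$$
For small $\eta$, the image of the box is a peak of dimension $d$. $\square$

Every value in $\{0,1,\dots,\infty\}$ is therefore the rank of a coherent risk measure, since $g$ can be taken concave. If $g$ is strictly concave, the rank is infinite, and different scenario sets always give different robust risk measures.

### 3.2. Equivalent scenario sets

For $0<\beta<1$, $\mathrm{CVaR}_\beta$ corresponds to $g(u)=\min\{1,u/(1-\beta)\}$. Here $B(g)=\{1-\beta\}$, so the rank is 1. We denote the robust version by $\mathrm{RCVaR}^S_\beta$.

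**Corollary 3.1.** *Let $S$ and $T$ be scenario sets, and let $\beta,\beta'\in(0,1)$.*

*(a) If $S$ is convex, then $\mathrm{RCVaR}^T_{\beta'}=\mathrm{RCVaR}^S_\beta$ if and only if $\beta'=\beta$ and $\operatorname{sk}_1(S)\subseteq T\subseteq S$. No finite $T$ has this property unless $S$ is a singleton.*

*(b) We have $\mathrm{RCVaR}^S_\beta\le\mathrm{RCVaR}^T_\beta$ if and only if, for every $P\in S$ and every two positions, some $Q\in T$ gives both positions an expected loss at least as large as $P$ does. In particular, the inequality holds at one level $\beta$ if and only if it holds at all of them.*

**Proof.** Apply Theorems 2.1, 2.2 and 3.1. For the last claim in (a), suppose that $\operatorname{sk}_1(S)$ is finite. By the Krein–Milman theorem, $S$ is a polytope. It has no edge, so it is a point. $\square$

For instance, a triangle of scenarios and its boundary give the same Robust CVaR. Deleting any small open piece of an edge lowers the risk of some position.

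**Example 3.1.** Norm compactness cannot be replaced by the weak-* compactness used in the general theory of Fertis et al. (2012). As they observe, a coherent risk measure is itself a robust expectation, so the nominal risk is then not determined. The scenario set is not determined either. Let $\mathbb P(B)=1/2$ and $1/2\le\beta<1$, and consider the distinct convex weak-* compact sets
$$S=\{P\in\mathcal P:dP/d\mathbb P\le2\},\qquad T=\{P\in S:P(B)=1/2\}.$$
The CVaR of $X$ under $P$ is $\max\{E_Q[-X]:Q\in\mathcal P,\ (1-\beta)Q\le P\}$. If $(1-\beta)Q\le P\in S$, then $(1-\beta)Q$ has density at most 2 and mass at most $1/2$. It can therefore be increased to an element of $T$. Hence $S$ and $T$ give the same Robust CVaR.

## 4. Robust entropic and related risk measures

Let $\ell:\mathbb R\to\mathbb R$ be convex and non-decreasing, with $\ell(0)=0$ and $\ell(x)\ge x$. The optimized certainty equivalent of Ben-Tal and Teboulle (2007), written for losses, is
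$$R^\ell(F)=\min_t\psi_F(t),\qquad\psi_F(t)=t+\int\ell(x-t)\,dF(x).$$
The minimum is attained in the convex hull of the support of $F$, and $R^\ell$ is a nominal risk that is concave in $F$. The choice $\ell(x)=(e^{\gamma x}-1)/\gamma$ with $\gamma>0$ gives the entropic risk $\gamma^{-1}\ln\int e^{\gamma x}dF$. This is the entropy-based risk of Fertis et al. (2012) with constant weights. State-dependent weights destroy law invariance and are not considered here.

The exceptional role of the entropic risk in the next proposition parallels known characterizations (Ben-Tal and Teboulle, 2007; Embrechts et al., 2021). We include a direct proof.

**Proposition 4.1.** *The risk $R^\ell$ is 1-layered. Its rank is 0 if it is the expectation or an entropic risk, and 1 otherwise.*

**Proof.** Let $t$ minimize $\psi_F$, where $F\in\mathcal D(A)$. There are subgradients $f(x)\in\partial\ell(x-t)$, $x\in A$, with $\int f\,dF=1$. The same $t$ is optimal for every $F'$ with $\int f\,dF'=1$, so $R^\ell$ is affine on that set. Hence $R^\ell$ is 1-layered. The expectation and the entropic risks are quasi-convex in $F$, so they have rank 0.

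Conversely, suppose that the rank is 0. If $\ell(x)=x$ on a half-line, then $R^\ell$ is the expectation. Otherwise, $\arg\min\psi_{\delta_0}$ is compact.

Let $\mathcal Z$ be the set of finitely supported $F$ with $R^\ell(F)=0$. For $F,F'\in\mathcal Z$, concavity and quasi-convexity give $(F+F')/2\in\mathcal Z$. Since $\psi_F,\psi_{F'}\ge0$, a minimizer for this mixture minimizes both. So the closed intervals $\arg\min\psi_F$, $F\in\mathcal Z$, meet pairwise. One of them is compact, so they have a common point $t_0$. Replacing $\ell$ by $t_0+\ell(\cdot-t_0)$ preserves $R^\ell$ and the assumptions on $\ell$, and makes $t_0=0$.

Let $x<0<y$ be points of differentiability of $\ell$. By continuity, $F=p\delta_x+(1-p)\delta_y\in\mathcal Z$ for some $p\in(0,1)$. The equations $\psi_F(0)=\psi_F'(0)=0$ read
$$p\,\ell(x)=-(1-p)\ell(y)\ne0,\qquad p\,(\ell'(x)-1)=-(1-p)(\ell'(y)-1).$$
Thus $(\ell'-1)/\ell$ takes the same value at $x$ and $y$, so it is almost everywhere equal to a constant $\gamma\ge0$. Solving $\ell'=1+\gamma\ell$ with $\ell(0)=0$ gives $\ell(x)=x$ or $\ell(x)=(e^{\gamma x}-1)/\gamma$. $\square$

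Apart from these exceptions, optimized certainty equivalents thus compare scenario sets exactly as CVaR does in Corollary 3.1(b). One might expect the same of every convex risk measure of rank 1. A perturbation of the entropic risk shows otherwise.

**Proposition 4.2.** *There is a nominal risk of rank 1, with every $\rho_P$ convex, for which the implication (b)⇒(a) of Theorem 2.2 fails.*

**Proof.** The spiral arc $\Gamma=\{te^{it}:2\pi\le t\le4\pi\}\subset\mathbb C$ meets every ray from 0, and $\Gamma\cup\{0\}$ has connected complement. By Runge's theorem, there is a harmonic polynomial $h$ with $h(0)=0$ and $h<0$ on $\Gamma$. Take a triangle containing $\Gamma$, with vertices $\zeta_1,\zeta_2,\zeta_3$. Take a smooth $f:\mathbb R\to\mathbb C$, supported in $[-4,4]$, with $f(0)=0$ and $f(\pm k)=\zeta_k$ for $k=1,2,3$. For a bounded loss $W$, put
$$\Psi(W)=E[e^W]-1+\eta\,h(E[f(W)]).$$

The first and second derivatives of the last term in a direction $Z$ are bounded in absolute value by $C\eta E[|Z|1_{\{|W|\le4\}}]$ and $C\eta E[Z^21_{\{|W|\le4\}}]$, where $C$ depends only on $f$ and $h$. Fix $\eta>0$ with $C\eta<e^{-4}$. Then $\Psi$ is monotone and convex, and $c\mapsto\Psi(W-c)$ decreases strictly from $+\infty$ to $-1$. Its zero defines a nominal risk $R$ with every $\rho_P$ convex.

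Suppose that $R$ has a peak of dimension at least 2, with maximum $c$ at $F^*$. On a two-dimensional section through $F^*$, the function
$$F\mapsto\int e^{x-c}\,dF-1+\eta\,h\Big(\int f(x-c)\,dF\Big)$$
vanishes at $F^*$ and is negative on the relative boundary. If $F\mapsto\int f(x-c)\,dF$ is injective on the section, the function is harmonic in this coordinate. If not, it is affine on a chord through $F^*$. Both cases contradict the maximum principle, so the rank is at most 1.

Let $F_k$ be the distribution on $\{-k,k\}$ with $\int e^x\,dF_k=1$. Choose mutually singular $P_1,P_2,P_3\in\mathcal P$, and a position $X$ whose loss has law $F_k$ under $P_k$. For $z=\sum_k\xi_k\zeta_k$ with $\xi\in\Delta_3$, put $P(z)=\sum_k\xi_kP_k$. Let $T=P(\Gamma)$.

Every line through 0 meets $\Gamma$ on both sides of 0, so $P(0)\in H_1(T)$. Under $P(z)$ we have $\Psi(-X)=\eta h(z)$, so $\rho_{P(0)}(X)=0>\rho^T(X)$. Since $P(0)\in\operatorname{conv}T$, this also shows that $R$ is not quasi-convex in the distribution. Its rank is therefore 1. $\square$

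## 5. Approximation by finitely many scenarios

By Corollary 3.1, a finite list of scenarios cannot reproduce Robust CVaR over a non-trivial convex set. In this section, we determine how long a list is needed to come close. Consider
$$R=\sum_{i=0}^mw_i\,\mathrm{CVaR}_{\beta_i},\qquad0=\beta_0<\beta_1<\dots<\beta_m<1,\tag{5.1}$$
where $m\ge1$, $w_0\ge0$, $w_1,\dots,w_m>0$, $\sum_iw_i=1$, and $\mathrm{CVaR}_0$ is the expectation. The distortion $g$ of $R$ is piecewise linear and concave with $m$ kinks, so the rank is $m$. With $s_0=g'(0)$, the definition of $R_g$ gives
$$|\rho_Q(X)-\rho_{Q'}(X)|\le s_0\|Q-Q'\|_1\|X\|_\infty.\tag{5.2}$$

Let $N(\varepsilon)$ be the least size of a set $T\subset\mathcal P$ such that $|\rho^T(X)-\rho^S(X)|\le\varepsilon$ whenever $\|X\|_\infty\le1$. We do not require $T\subseteq S$.

**Lemma 5.1.** *There are constants $b$ and $c>0$, depending only on $R$, with the following property. Let $M\subset\mathcal P$ span a finite-dimensional space, and let $\|Y_i\|_\infty\le1$ for $i=0,\dots,m$. Then some position with $\|X\|_\infty\le1$ satisfies*
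$$\rho_Q(X)=b+c\Big(E_Q[Y_0]-\sum_{i=1}^m|E_Q[Y_i]|\Big),\qquad Q\in M.$$

**Proof.** Near the kink $u_i=1-\beta_i$, $i\ge1$, write $g(u_i+t)=g(u_i)+s_it-k_i|t|$ with $k_i>0$. Fix $u_0\in(0,u_m)$, where the slope of $g$ is $s_0$. For $y\in[-1,1]^{m+1}$ and a small fixed $\delta>0$, put
$$p_0(y)=u_0+\frac{\delta}{s_0}\Big(y_0-\sum_{i=1}^m\frac{s_iy_i}{k_i}\Big),\qquad p_i(y)=u_i+\frac{\delta y_i}{k_i}\quad(i\ge1).$$
With all $\lambda_i=1/(m+1)$, Eq. (3.1) gives $R(F_{p(y)})=b+c(y_0-\sum_{i\ge1}|y_i|)$, where $c=\delta/(m+1)$. The distribution $F_{p(y)}$ is supported in $[0,1]$ and affine in $y$. Apply the exact case of Proposition A.1 to $\Phi=F_{p(Y_0,\dots,Y_m)}$. $\square$

**Theorem 5.1.** *Let $R$ be as in (5.1), and let $S$ be a convex scenario set of finite dimension $d\ge1$. The following hold as $\varepsilon\downarrow0$, with constants depending on $R$ and $S$.*

*(a) If $S$ is a polytope or $m\ge d$, then $N(\varepsilon)=\Theta(\varepsilon^{-\min\{m,d\}})$.*

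*(b) If $m<d$, then $N(\varepsilon)=O(\varepsilon^{-(d-1+m)/2})$.*

*(c) If $m<d$, and $S$ lies in a $d$-dimensional ellipsoid and contains a non-empty relatively open part of its boundary, then $N(\varepsilon)=\Theta(\varepsilon^{-(d-1+m)/2})$.*

**Proof.** We use affine coordinates to identify $S$ with a convex body in $\mathbb R^d$. By the Hahn–Banach theorem, any such coordinates have the form $Q\mapsto E_Q[W]$ for a bounded random vector $W$.

*Upper bound in (a).* If $m\ge d$, use (5.2) and a net of $S$ with mesh of order $\varepsilon$. If $S$ is a polytope and $m<d$, use Proposition 2.1 and a net of the $m$-skeleton.

*Upper bound in (b).* We adapt the nearest-point construction of Dudley (1974) and Bronshtein and Ivanov (1975). Choose coordinates with $B(0,r_0)\subseteq S\subseteq B(0,1)$, and put $h=\sqrt\varepsilon$. Triangulate the boundary $\Sigma$ of $[-2,2]^d$ into $O(h^{1-d})$ simplices of diameter at most $h$.

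Let $\pi$ be the nearest-point projection onto $S$, and let $n(y)=y-\pi(y)$. Both maps are 1-Lipschitz, $|n|\ge1$ on $\Sigma$, and $\pi(y)$ maximizes $\langle n(y),\cdot\rangle$ over $S$. Let $f:\Sigma\to S$ be affine on each simplex and equal to $\pi$ at the vertices. If $v$ is a vertex of a simplex containing $y$, then
$$\langle n(y),\pi(y)-\pi(v)\rangle\le\langle n(y)-n(v),\pi(y)-\pi(v)\rangle\le h^2.$$
Averaging over the vertices gives $\langle n(y),\pi(y)-f(y)\rangle\le h^2$.

Let $z^*\in\partial S$ and $z=(1-2h^2/r_0)z^*$. Then $B(z,2h^2)\subseteq S$, so $\langle n(y),\pi(y)-z\rangle\ge2h^2$ on $\Sigma$. It follows that $f(y)-z$ and $y-z$ both have positive inner product with $n(y)$. These two maps on $\Sigma$ are therefore homotopic in $\mathbb R^d\setminus\{0\}$. The second has degree one, so every ray from $z$ meets $f(\Sigma)$. Since $f(\Sigma)\subseteq S$, the ray through $z^*$ meets it between $z$ and $z^*$.

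Thus every point of $\partial S$ is within $O(\varepsilon)$ of $f(\Sigma)$. As $\operatorname{sk}_m(S)\subseteq\partial S$, Proposition 2.1 and (5.2) show that replacing $S$ by $f(\Sigma)$ causes an error $O(\varepsilon)$.

The set $f(\Sigma)$ is a union of $O(h^{1-d})$ polytopes, each with at most $d$ vertices and diameter at most $h$. By Proposition 2.1, each can be replaced by its $m$-skeleton, which has an $\varepsilon$-net of size $O((h/\varepsilon)^m)$. The total size is $O(\varepsilon^{-(d-1+m)/2})$.

*Lower bounds.* Let a finite set $T$ achieve accuracy $\varepsilon$. Lemma 5.1, with $M=S\cup T$ and $Y_1=\dots=Y_m=0$, gives
$$E_Q[Y_0]\le\max_{P\in S}E_P[Y_0]+\varepsilon/c\qquad(Q\in T,\ \|Y_0\|_\infty\le1).$$
By duality, each $Q\in T$ is within $\varepsilon/c$ of $S$ in $L^1$. Moving it to a nearest point of $S$ and using (5.2), we may assume that $T\subseteq S$, with accuracy $O(\varepsilon)$.

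Now take $z\in S$ and vectors $v_0,\dots,v_m$ of length at most 1. Apply Lemma 5.1 to a fixed small multiple of $Y_i=\langle v_i,W-z\rangle$. The resulting position has risk $b$ under $z$, so its risk under some $q\in T$ is at least $b-O(\varepsilon)$. Hence
$$\langle v_0,z-q\rangle+\sum_{i=1}^m|\langle v_i,q-z\rangle|\le\eta,\tag{5.3}$$
where $\eta=C\varepsilon$ and $C$ is independent of $z$ and the $v_i$.

For (a), let $k=\min\{m,d\}$. Take for $v_1,\dots,v_k$ the first $k$ coordinate vectors, and set the other $v_i$ to zero. By (5.3), the projection of $T$ to $\mathbb R^k$ is an $\eta$-net of the projection of $S$. So $|T|$ is at least a constant times $\varepsilon^{-k}$.

For (c), choose coordinates in which the ellipsoid is the unit ball. Let $(v_0,\dots,v_{d-1})$ be a uniformly random orthonormal basis. With a fixed positive probability, $v_0\in S$. In that event, (5.3) with $z=v_0$ provides $q\in T$ such that
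$$1-\langle v_0,q\rangle+\sum_{i=1}^m|\langle v_i,q\rangle|\le\eta.\tag{5.4}$$

Fix $q\in T$ and suppose that $\eta\le1/2$. Inequality (5.4) is possible only if $|q|\ge1/2$. The vector $\theta=(\langle v_i,q\rangle/|q|)_i$ is uniform on the unit sphere, and (5.4) implies
$$\theta_0\ge1-\eta,\qquad|\theta_i|\le2\eta\ \ (1\le i\le m),\qquad|\theta_i|\le\sqrt{2\eta}\ \ (m<i<d).$$
This event has probability $O(\eta^{m+(d-1-m)/2})$. A union bound over $q\in T$ shows that $|T|$ is at least a constant times $\varepsilon^{-(d-1+m)/2}$. $\square$

**Corollary 5.1.** *Consider Robust CVaR at a level $\beta\in(0,1)$ over the set (1.1), with $r\ge3$ linearly independent measures $P_k\in\mathcal P$. For the $l_1$- and $l_\infty$-norms, $N(\varepsilon)=\Theta(\varepsilon^{-1})$. For the $l_2$-norm, if $\Xi\ne\Delta_r$, then $N(\varepsilon)=\Theta(\varepsilon^{-(r-1)/2})$.*

**Proof.** Here $m=1$ and $d=r-1$. For the first two norms, $S$ is a polytope. For the third, the relative interior of $\Delta_r$ has points on both sides of the sphere $\|\xi-\xi_0\|_2=\phi$ in the affine hull of $\Delta_r$. So $\Xi$ contains a relatively open part of that sphere, and Theorem 5.1(c) applies. $\square$

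With nine regimes, the number used by Fertis et al. (2012), the two orders are $\varepsilon^{-1}$ and $\varepsilon^{-4}$.

## 6. Conclusions

On an atomless space and among norm-compact scenario sets, the robust risk measure of a convex set determines its nominal risk. It also determines the scenario set, apart from the faces of dimension above the mixing rank. For CVaR the indispensable scenarios of a polytope are its edges, which is why the approximation exponent for polyhedral sets does not grow with the number of regimes.

For non-convex sets, the rank gives a complete answer for the distortion risks and optimized certainty equivalents considered above. Proposition 4.2 shows that it cannot do so for all convex risk measures. Our necessity results and lower bounds concern all bounded positions. On a finite sample space, or for portfolios of a fixed set of assets, fewer scenarios may suffice.

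## Appendix A. Mathematical background

Besides the Hahn–Banach and Krein–Milman theorems, we use three classical results.

**Milman's theorem** (Rudin, 1991, Theorem 3.25). If $K$ and $\operatorname{cl}\operatorname{conv}K$ are compact subsets of a locally convex space, then every extreme point of $\operatorname{cl}\operatorname{conv}K$ lies in $K$.

**Runge's theorem.** If $K\subset\mathbb C$ is compact with connected complement, then every function holomorphic near $K$ is a uniform limit of polynomials on $K$.

**Purification** (Dvoretzky et al., 1951; a consequence of Lyapunov's convexity theorem). Let $Q_1,\dots,Q_n$ be atomless probability measures. Let $(\Phi_a)_{a\in A}$ be finitely many non-negative measurable functions with sum 1. Then there is a measurable partition $(B_a)_{a\in A}$ with $Q_k(B_a)=E_{Q_k}[\Phi_a]$ for all $k$ and $a$.

**Proposition A.1.** *Let $\Phi:\Omega\to\mathcal D(A)$ be measurable, let $M\subset\mathcal P$ be compact, and let $\eta>0$. There is a position $X$, with $-X$ taking values in $A$, such that*
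$$|Q(-X=a)-E_Q[\Phi_a]|\le\eta\qquad(Q\in M,\ a\in A).$$
*If instead $M$ spans a finite-dimensional space, this holds with $\eta=0$.*

**Proof.** Every element of $\mathcal P$ is atomless. Apply purification to a finite $\eta$-net of $M$, and set $-X=a$ on $B_a$. The map $Q\mapsto E_Q[1_{B_a}-\Phi_a]$ is linear, 1-Lipschitz in $L^1$, and zero on the net. In the finite-dimensional case, use a maximal linearly independent subset of $M$ in place of the net. $\square$
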